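\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Optimal Patrolling Strategies for\\ Highly Connected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In the continuous patrolling game, a unit speed Patroller tries to intercept an attack of duration $\alpha$ on a network of length $\mu$. The value of the game is at most $\alpha/\mu$. Our main result is that it equals $\alpha/\mu$ on every network with $r\ge3$ arc-disjoint spanning trees, provided that
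\[
\alpha\le (1-1/r)\mu-2\sqrt{\ell\mu/r}-3\ell,
\]
where $\ell$ is the length of the longest arc. With $r=3$, this applies to every $6$-edge-connected network. The solution extends, with a modified value, when arbitrary trees are attached to such a network. For odd $r$ the factor $1-1/r$ is best possible. Two spanning trees are not enough: there are arbitrarily large $4$-edge-connected networks with unit length arcs whose value is below $\alpha/\mu$ as soon as $\alpha$ exceeds an absolute constant. Finally, for networks with $r\ge 3$ arc-disjoint spanning trees and diameter $D$, we give a linear program that determines the value for every $\alpha$ to within $2/r^2+(D+2\ell)/\mu$.
\end{abstract}

\section{Introduction}

The continuous patrolling game of \cite{ALMP} is played on a network $Q$ of total length $\mu$. An Attacker needs to spend time $\alpha$ undisturbed at some point of $Q$, and a Patroller, who travels at unit speed, wins if she passes that point while he is there. She can inspect a length of at most $\alpha$ during the attack, so the value $V$ of the game is at most $\alpha/\mu$. To attain this bound she must spread her effort evenly over the arcs and never retrace her steps within time $\alpha$. In this paper we ask on which networks this can be done, and for how large an $\alpha$.

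It can be done for all $\alpha\le\mu$ on Eulerian networks \citep{ALMP,Garrec}. On a general network without leaves, \cite{ABLP} showed that it can be done when $\alpha$ is at most the girth. That range is short: with unit length arcs and minimum degree at least three, the girth is $O(\log\mu)$. They also observed that the girth can sometimes be exceeded by a wide margin, for instance on networks with two nodes. \cite{BL}, in addition to solving the game on trees, obtained a long range for complete networks, and for regular networks whose degree exceeds half the number of nodes. Their Patroller deletes a random perfect matching of a $1$-factorization and tours what is left.

We show that neither regularity nor density is needed. If $Q$ has $r\ge 3$ arc-disjoint spanning trees and no arc is longer than $\ell$, then $V=\alpha/\mu$ whenever
\begin{equation}\label{eq:range}
\alpha\le \Big(1-\frac1r\Big)\mu-2\sqrt{\frac{\ell\mu}{r}}-3\ell
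\end{equation}
(Theorem~\ref{thm:main}). Every $2r$-edge-connected network has $r$ such trees. For example, on any $6$-edge-connected network with $10{,}000$ unit length arcs, the theorem solves the game for $\alpha\le 6548$, whereas the girth is at most $10$. If arbitrary trees are attached to $Q$, we solve the game on the enlarged network for the same values of $\alpha$, and find that the formula proved for trees by \cite{BL} still holds (Theorem~\ref{thm:trees}).

The main idea is to let three trees share the work of a perfect matching. One tree is left intact, to keep the patrol connected. From the other two we delete arcs so that all degrees become even. There is enough freedom to do this in four ways, of nearly equal length, in which each arc of the two trees is deleted exactly twice. Rotating the roles of the trees then treats all arcs alike.

The theorem is sharp in two respects. For odd $r$, the factor $1-1/r$ cannot be increased (Proposition~\ref{prop:odd}). Also, three trees cannot be replaced by two, even if we ask only for a range of $\alpha$ that grows with the size of the network. Indeed, we construct arbitrarily large $4$-edge-connected networks with unit length arcs on which $V<\alpha/\mu$ for all $\alpha$ above an absolute constant (Theorem~\ref{thm:four}). This contrasts with the theorem of \cite{JaegerA} that every $4$-edge-connected graph has a spanning closed trail. We do not settle the case of edge connectivity five.

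For attacks longer than (\ref{eq:range}) allows, we obtain an approximate solution. The value is given by a linear program, up to an error that is small when $r$ is large and the diameter is small compared with $\mu$ (Theorem~\ref{thm:all}). On complete networks with an even number of nodes, the error is $O(\ell/\mu)$ for every $\alpha$, including the range left open by \cite{BL}.

Patrolling games were first studied in discrete time, with attacks at nodes, by \cite{AMP}. Our graph theoretic tools come from the work of \cite{JaegerA,JaegerB} on spanning closed trails and $4$-flows. Uniform covers by tours have also been studied for the traveling salesman problem; see \cite{HNR}. Tours in that setting may repeat arcs, and only an upper bound on the frequency of each arc is sought. We need exactly equal frequencies, no repeated arcs, and a lower bound on the length of every tour.

Section~\ref{sec:bg} fixes notation. Section~\ref{sec:cover} constructs the trails, and Section~\ref{sec:main} uses them to solve the game. Section~\ref{sec:limits} contains the two sharpness results, Section~\ref{sec:long} treats longer attacks, and Section~\ref{sec:concl} lists some open questions.

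\section{Background and Definitions}\label{sec:bg}

A network $Q$ is a finite connected multigraph in which each arc $a$ is an open interval of length $\lambda(a)>0$. We also write $\lambda$ for the resulting length measure. Throughout, $\mu=\lambda(Q)$, $\ell=\max_a\lambda(a)$, and $D$ is the largest distance between two points of $Q$.

A \emph{patrol} is a $1$-Lipschitz map $S:[0,\infty)\to Q$, and all paths below are $1$-Lipschitz. An \emph{attack} is a pair $(x,t)\in Q\times[0,\infty)$. The Patroller receives $1$ if $x\in S([t,t+\alpha])$ and $0$ otherwise. By Proposition~1 of \cite{Garrec}, this zero-sum game has a value $V$ and the Patroller has an optimal mixed strategy. The \emph{uniform attack} starts at time $0$ at a point distributed according to $\lambda/\mu$. It guarantees $V\le\alpha/\mu$.

A set of arcs is \emph{even} if it gives every node even degree, with loops counted twice. Symmetric differences of even sets are even. A set of arcs is \emph{spanning} if it contains a spanning tree. An even spanning set has an Eulerian tour through all the nodes, and we call it a \emph{spanning trail}.

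We use two standard facts. First, every $2r$-edge-connected multigraph has $r$ arc-disjoint spanning trees \citep{NW,Tutte}. Second, if $A$ is a spanning tree and $X$ is a set of arcs disjoint from $A$, then
\begin{equation}\label{eq:fund}
\text{there is an even set $C$ with } X\subseteq C\subseteq X\cup A,
\end{equation}
namely the symmetric difference of the fundamental circuits of the arcs of $X$.

For our upper bounds we need to record how an arbitrary path uses the arcs. Given a path on a compact time interval, let $t_a$ be the time it spends in $a$ and let $c_a\in[0,1]$ be the fraction of $a$ that it visits. A \emph{traversal} of $a$ is a stay in $a$ that begins at one end and finishes at the other. Let $n_a$ be the number of traversals of $a$.

\begin{lemma}\label{lem:trav}
For any path, $t_a\ge\lambda(a)c_a$ and $t_a\ge\lambda(a)n_a$. If $n_a=0$ and neither endpoint of the path lies in $a$, then $t_a\ge2\lambda(a)c_a$. If the path visits a node, then its traversals, taken in order, form a walk from the first node visited to the last.
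\end{lemma}

\begin{proof}
The first two inequalities follow from the speed limit. Under the hypotheses of the third, each stay in $a$ finishes at the end where it began, so it covers a length of at most half its duration. Finally, the path cannot get from one node to another without a traversal.
\end{proof}

\section{Trail Covers}\label{sec:cover}

The following notion takes the place of a $1$-factorization.

\begin{definition}
A \emph{trail cover} of $Q$ of \emph{multiplicity} $k\ge1$ is a list $F_1,\dots,F_N$ of spanning trails such that every arc belongs to exactly $k$ of them.
\end{definition}

Our aim in this section is to find a trail cover in which every trail is long. We divide the arcs into spanning sets of nearly equal length in Subsection~\ref{sec:bal}, and choose the arcs to be deleted in Subsection~\ref{sec:joins}.

\subsection{Balanced Partitions}\label{sec:bal}

The next lemma is a case of a theorem of \cite{FRS}. We include the short proof.

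\begin{lemma}\label{lem:swap}
Let $A$ and $B$ be disjoint spanning trees of a multigraph. The pair $(A,B)$ can be turned into $(B,A)$ by a sequence of swaps, each of which exchanges an arc of one tree with an arc of the other and leaves two spanning trees.
\end{lemma}

\begin{proof}
We use induction on the number $n$ of nodes, the case $n=1$ being trivial. Since $A\cup B$ has $2n-2$ arcs, some node $u$ has degree $2$ or $3$ in it. If the degree is $2$, then $u$ is a leaf of both trees. We apply the induction hypothesis with $u$ deleted, and then swap the two arcs at $u$.

Otherwise we may assume that $e_1=uu_1$ and $e_2=uu_2$ lie in $A$ and that $e_3=uu_3$ lies in $B$. Delete $u$, replace $e_1,e_2$ by a new arc $e=u_1u_2$, and apply the induction hypothesis. Each pair of trees in the resulting sequence lifts to the original graph: the tree containing $e$ receives $e_1,e_2$ in its place, and the other receives $e_3$. A swap not involving $e$ lifts to a swap.

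Suppose that $e$ is swapped with an arc $g$ of the other tree, $B'$. Then $u_1$ and $u_2$ lie in different components of $B'-g$, and we may assume that $u_3$ lies in the component of $u_2$. We lift this step by swapping $e_1$ with $g$, and then $e_2$ with $e_3$. Both swaps leave two spanning trees.
\end{proof}

\begin{lemma}\label{lem:bal}
If $Q$ has $r$ arc-disjoint spanning trees, then its arcs can be partitioned into spanning sets $P_1,\dots,P_r$ with $\lambda(P_i)\le\mu/r+\ell$ for all $i$.
\end{lemma}

\begin{proof}
Among all partitions into $r$ spanning sets, choose one that minimizes $\sum_i\lambda(P_i)^2$. It is enough to show that no two parts differ in length by more than $\ell$.

Suppose that $\lambda(P_i)-\lambda(P_j)>\ell$. Choose a spanning tree in each of these parts and interchange the trees by Lemma~\ref{lem:swap}. Then move each remaining arc of the two parts to the opposite part, one at a time. Both parts remain spanning throughout. The difference of their lengths changes by at most $2\ell$ at each step, and ends at the negative of its initial value. At some stage it therefore lies in $[-\ell,\ell]$. The sum of squares is smaller at that stage, a contradiction.
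\end{proof}

\subsection{Joins}\label{sec:joins}

Call a set of arcs a \emph{join} if its complement in $Q$ is even. The symmetric difference of a join and an even set is a join.

\begin{lemma}\label{lem:joins}
Let $H$ be a set of arcs containing two disjoint spanning trees. There are joins $J_1,\dots,J_4\subseteq H$ such that every arc of $H$ belongs to exactly two of them, and
\[
\lambda(J_i)\le\tfrac12\lambda(H)+\sqrt{\tfrac32\,\ell\,\lambda(H)}\qquad(i=1,\dots,4).
\]
\end{lemma}

\begin{proof}
Let $A,B\subseteq H$ be the trees. We start with the constructions of \cite{JaegerA,JaegerB}. Applying (\ref{eq:fund}) to the set of all arcs outside $A$, and taking the complement, gives a join $J_0\subseteq A$. It also follows from (\ref{eq:fund}) that there are even sets $C_1,C_2\subseteq H$ containing $H-A$ and $H-B$ respectively. Thus $C_1\cup C_2=H$.

Let $Z$ be a uniformly random even subset of $H$, and put
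\[
J_1=J_0\sd Z,\qquad J_2=J_1\sd C_1,\qquad J_3=J_1\sd C_2,\qquad J_4=J_1\sd C_1\sd C_2 .
\]
These four joins have the same distribution. Since $C_1\cup C_2=H$, every arc of $H$ belongs to exactly two of them, whatever $Z$ is. Hence the deviations $d_i=\lambda(J_i)-\lambda(H)/2$ sum to zero.

Write $d_1=\frac12\sum_{a\in H}\lambda(a)\xi_a$, where $\xi_a=1$ if $a\in J_1$ and $\xi_a=-1$ otherwise. Call two arcs of $H$ equivalent if every even subset of $H$ contains both or neither. If $a$ and $b$ are not equivalent, then $\Ex[\xi_a\xi_b]=0$. Indeed, taking the symmetric difference of $Z$ with an even subset containing just one of them preserves the distribution of $Z$ and reverses the sign of $\xi_a\xi_b$.

Two distinct arcs outside $A$ are not equivalent, because the fundamental circuit of one omits the other. The same is true for $B$. Every arc lies outside $A$ or outside $B$, so each equivalence class $K$ has at most two arcs. Therefore
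\[
\Ex[d_1^2]\le\tfrac14\sum_K\lambda(K)^2\le\tfrac12\,\ell\,\lambda(H).
\]
So for some choice of $Z$ we have $\sum_id_i^2\le2\ell\lambda(H)$. As the $d_i$ sum to zero, the Cauchy--Schwarz inequality gives $d_i^2\le3\sum_{j\ne i}d_j^2$. Hence $d_i^2\le\frac34\sum_jd_j^2\le\frac32\ell\lambda(H)$.
\end{proof}

\begin{proposition}\label{prop:cover}
If $Q$ has $r\ge3$ arc-disjoint spanning trees, then it has a trail cover with $4r$ trails and multiplicity $4r-4$, in which the length of every trail is at least the right-hand side of (\ref{eq:range}).
\end{proposition}

\begin{proof}
Take $P_1,\dots,P_r$ from Lemma~\ref{lem:bal}, with indices modulo $r$. For each $i$, apply Lemma~\ref{lem:joins} to $H_i=P_i\cup P_{i+1}$ and take the complements of the four joins. These complements are even. Since $r\ge3$ they contain $P_{i+2}$, so they are spanning trails.

Every arc lies in exactly two of the sets $H_i$, so it is missing from exactly four of the $4r$ trails. Finally, $\lambda(H_i)\le2(\mu/r+\ell)$, so each join has length at most
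\[
\frac\mu r+\ell+\sqrt{3\ell\Big(\frac\mu r+\ell\Big)}\le\frac\mu r+2\sqrt{\frac{\ell\mu}r}+3\ell.\qedhere
\]
\end{proof}

\section{Solving the Game for Highly Connected Networks}\label{sec:main}

We prove the main theorem in Subsection~\ref{sec:strategy}, and extend it to networks with leaves in Subsection~\ref{sec:trees}.

\subsection{The Trail Patrolling Strategy}\label{sec:strategy}

We turn a trail cover into a strategy in the same way that \cite{BL} use a $1$-factorization.

\begin{definition}[trail patrolling strategy]
Given a trail cover $F_1,\dots,F_N$ of multiplicity $k$, the Patroller selects $F_j$ with probability $\lambda(F_j)/(k\mu)$. She then repeats an Eulerian tour of $F_j$ forever, starting at a uniformly random phase.
\end{definition}

The probabilities sum to $1$ because every arc is counted $k$ times.

\begin{theorem}\label{thm:main}
Suppose that $Q$ has $r\ge3$ arc-disjoint spanning trees, as is the case if it is $2r$-edge-connected. If
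\[
\alpha\le\Big(1-\frac1r\Big)\mu-2\sqrt{\frac{\ell\mu}r}-3\ell,
\]
then $V=\alpha/\mu$. The uniform attack is optimal, and so is a trail patrolling strategy that uses $4r$ trails and does not depend on $\alpha$.
\end{theorem}

\begin{proof}
Use the trail cover of Proposition~\ref{prop:cover}, with $k=4r-4$. Since $\alpha\le\lambda(F_j)$, the tour of $F_j$ intercepts any attack at a point of that tour with probability at least $\alpha/\lambda(F_j)$. Each point of $Q$ lies on at least $k$ of the tours, and each such tour contributes at least
\[
\frac{\lambda(F_j)}{k\mu}\cdot\frac{\alpha}{\lambda(F_j)}=\frac{\alpha}{k\mu}
\]
to the interception probability. So the strategy guarantees $\alpha/\mu$, which matches the uniform attack.
\end{proof}

\subsection{Networks with Trees Attached}\label{sec:trees}

In this subsection $Q$ is obtained from a network $Q_0$ by attaching finitely many trees, each at a single point. As before, $\mu$ is the length of the whole of $Q$.

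A \emph{branch} with \emph{root} $o\in Q$ is a component of $Q-\{o\}$ that is disjoint from $Q_0$. It is \emph{small} if its length is at most $\alpha/2$. The \emph{extremity set} $E$ is the union of the small branches, and the \emph{core} is $K=Q-E$. These are the analogues of the sets used for trees by \cite{ABLP} and \cite{BL}. The set $E$ is the disjoint union of finitely many maximal small branches, whose roots lie in $K$. Moreover,
\begin{equation}\label{eq:big}
\text{for $z\in K-Q_0$, the branches with root $z$ have total length at least $\alpha/2$.}
\end{equation}
Otherwise a point slightly nearer to $Q_0$ would be the root of a small branch containing $z$.

The Attacker will use the \emph{Equal Branch Density} (EBD) measure on the leaves of a rooted tree. It is obtained by sending a given mass out from the root and dividing it, at each fork, in proportion to the lengths of the subtrees that begin there. Part (i) of the next lemma is a known property of this measure \citep{AL}. Part (ii) is the lower bound of \cite{Gal} for searching a tree, in a form that allows some leaves to be skipped.

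\begin{lemma}\label{lem:ebd}
Let $h$ be the EBD measure of total mass $\rho\lambda(B)$ on a rooted tree $B$.
\begin{enumerate}
\item[(i)] Every subtree $Z$ containing the root satisfies $h(Z)\le\rho\lambda(Z)$.
\item[(ii)] Suppose that a path starts at the root at time $0$ and visits the set $Y$ of leaves, first reaching $y\in Y$ at time $\tau(y)$. Then $\sum_{y\in Y}h(y)\tau(y)\ge h(Y)^2/\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both parts are clear for a single arc, and we use induction on the number of arcs.

Suppose that just one arc, of length $s$, meets the root. Let $\rho'$ be the ratio of mass to length in the tree beyond this arc, so that $1/\rho=1/\rho'+s/h(B)$. If $h(Z)>0$, then $\lambda(Z)\ge s+h(Z)/\rho'\ge h(Z)/\rho$. Likewise, the sum in (ii) is at least $s\,h(Y)+h(Y)^2/\rho'\ge h(Y)^2/\rho$.

Now suppose that several subtrees $B_i$ begin at the root. Each has ratio $\rho$, so (i) follows by addition. For (ii), let $h_i=h(Y\cap B_i)$, and for $y\in Y\cap B_i$ consider separately the time spent before $\tau(y)$ in $B_i$ and in the other subtrees. By induction, times of the first kind contribute at least $\sum_ih_i^2/\rho$ to the sum. For $j\ne i$, the path has left $B_j$ by time $\tau(y)$, so the time spent there is at least twice the length visited. By (i), this is at least $2/\rho$ times the mass found in $B_j$ before $y$. Of any two visited leaves one is found first, so times of the second kind contribute at least $(2/\rho)\sum_{i<j}h_ih_j$. The two contributions add up to $h(Y)^2/\rho$.
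\end{proof}

\begin{theorem}\label{thm:trees}
Let $Q$ be obtained by attaching trees to $Q_0$. If $Q_0$ has a trail cover in which every trail has length at least $\alpha$, then the value of the game on $Q$ is
\[
V=\frac{\alpha}{\mu+\lambda(E)}.
\]
In particular, this holds whenever $Q_0$ and $\alpha$ satisfy the hypotheses of Theorem~\ref{thm:main}.
\end{theorem}

\begin{proof}
We first give a strategy for the Patroller, which inserts pieces of the $E$-patrolling strategy of \cite{ABLP} into the trails. Call a branch \emph{principal} if its root lies in $Q_0$. Assign each principal branch to one arc of $Q_0$ whose closure contains its root.

For a principal branch $B$ that is not small, define a closed path $U_B$ from its root as follows. Make a depth-first tour of $B\cap K$. At the first visit to each point $z\in B\cap K$, and again at the last, insert the same depth-first tour of the maximal small branches with root $z$, if there are any. If the two visits coincide, insert it twice in succession. The length of $U_B$ is $2\lambda(B\cap K)+4\lambda(B\cap E)$. All branches with root $z$ are toured between the start of the first insertion and the start of the second, and by (\ref{eq:big}) this takes time at least $\alpha$. So $U_B$ visits every point of $B$ at two times that are at least $\alpha$ apart.

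Let $F_1,\dots,F_N$ be the trail cover and let $k$ be its multiplicity. Let $W_j$ be the closed path that makes two laps of an Eulerian tour of $F_j$, with the following detours for each principal branch $B$ assigned to an arc of $F_j$. If $B$ is small, it makes the same depth-first tour of $B$ at the same stage of both laps. Otherwise it follows $U_B$ on the first lap only.

Every point of $F_j$ and of these branches is visited at two times that are at least $\alpha$ apart in both directions around $W_j$. Let $L_j$ be the length of $W_j$. Repeating $W_j$ from a uniformly random phase therefore intercepts any attack at such a point with probability at least $2\alpha/L_j$. Also,
\[
\sum_jL_j=k\big(2\lambda(K)+4\lambda(E)\big)=2k\big(\mu+\lambda(E)\big).
\]
Every point of $Q$ is served in this way by at least $k$ of the paths. So selecting $W_j$ with probability proportional to $L_j$ guarantees $\alpha/(\mu+\lambda(E))$.

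For the Attacker we use the tree attack strategy of \cite{BL}. Let $h$ be the measure that equals $\lambda$ on $K$ and equals the EBD measure of mass $2\lambda(B)$ on each maximal small branch $B$. Then $h(Q)=\mu+\lambda(E)$. The attacked point has distribution $h/h(Q)$, and the starting time is independent and uniform on $[0,T]$. A patrol $S$ intercepts this attack with probability $G/(T\,h(Q))$, where
\[
G=\int_0^Th\big(S([t,t+\alpha])\big)\,dt .
\]
The points of $K$ contribute to $G$ at most $\alpha$ times the time that $S$ spends in $K$ during $[0,T+\alpha]$.

Consider a maximal subinterval of $[0,T+\alpha]$, of duration $\delta$, that $S$ spends in a maximal small branch. Let $\eta\le\alpha$ be the mass of the leaves visited during this stay, and let $s(y)$ be the time between its first and last visits to the leaf $y$. The stay contributes at most $\sum_yh(y)(\alpha+s(y))$ to $G$.

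Suppose that the stay begins and ends at the root. Then $\eta\le\delta$ by Lemma~\ref{lem:ebd}(i). Applying Lemma~\ref{lem:ebd}(ii) with $\rho=2$, both forwards and backwards in time, gives $\sum_yh(y)(\delta-s(y))\ge\eta^2$. So the contribution is at most
\[
\eta(\alpha+\delta-\eta)=\alpha\delta-(\alpha-\eta)(\delta-\eta)\le\alpha\delta .
\]
At most two stays fail to begin and end at the root, and each contributes at most $\eta(\alpha+\delta)\le\alpha\delta+\alpha^2$. Altogether $G\le\alpha(T+3\alpha)$. Letting $T\to\infty$ gives $V\le\alpha/(\mu+\lambda(E))$.
\end{proof}

\section{Sharpness of the Main Theorem}\label{sec:limits}

We consider the range of $\alpha$ in Subsection~\ref{sec:odd} and the number of trees in Subsection~\ref{sec:four}.

\subsection{Nodes of Odd Degree}\label{sec:odd}

\begin{proposition}\label{prop:odd}
If a network has a node of odd degree $d$ and $V=\alpha/\mu$, then $\alpha\le(1-1/d)\mu+2\ell$.
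\end{proposition}

\begin{proof}
Let $S$ be drawn from an optimal strategy, and restrict it to an interval $[s,s+\alpha]$. Every point is visited with probability at least $\alpha/\mu$, so $\Ex[c_a]\ge\alpha/\mu$ for every arc. But $\sum_a\lambda(a)c_a\le\sum_at_a\le\alpha$. It follows that $\Ex[c_a]=\alpha/\mu$, and that almost surely $t_a=\lambda(a)c_a$ for all $a$ and $\sum_at_a=\alpha$.

Let $X$ consist of the given node $u$ and the arcs that meet it. The expected time spent in $X$ during $[0,2\alpha]$ is $2\alpha\lambda(X)/\mu$. So we can choose $s\in[0,\alpha]$ with
\[
\Pr[S(s)\in X]+\Pr[S(s+\alpha)\in X]\le2\lambda(X)/\mu\le2d\ell/\mu .
\]
For this $s$, let $R$ be the sum of $c_a$ over the arcs at $u$, with loops counted twice. Then $R\le d$ and $\Ex[R]=d\alpha/\mu$.

Suppose that neither $S(s)$ nor $S(s+\alpha)$ lies in $X$. By Lemma~\ref{lem:trav}, the equation $t_a=\lambda(a)c_a$ forces $c_a=n_a\in\{0,1\}$ for each arc at $u$. The walk of traversals neither starts nor ends at $u$, so $R$ is an even integer and $R\le d-1$. Hence $d\alpha/\mu\le d-1+2d\ell/\mu$.
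\end{proof}

A network with $r$ arc-disjoint spanning trees retains this property when a new node is joined to it by $r$ arcs. So there are networks with $r$ such trees, a node of degree $r$, and $\ell/\mu$ arbitrarily small. For odd $r\ge3$, this shows that the factor $1-1/r$ in Theorem~\ref{thm:main} is best possible. In fact, on every network with $r$ such trees and a node of odd degree $r\ge 3$, the supremum of the durations for which $V=\alpha/\mu$ is $(1-1/r)\mu+O(\sqrt{\ell\mu})$.

\subsection{Networks of Edge Connectivity Four}\label{sec:four}

\begin{theorem}\label{thm:four}
There are a constant $c>0$ and arbitrarily large $4$-edge-connected networks, with unit length arcs and all degrees equal to $4$ or $5$, such that
\[
V\le\frac{\alpha+2}{(1+c)\mu}\qquad\text{for every }\alpha>0 .
\]
In particular, these networks have two arc-disjoint spanning trees, but $V<\alpha/\mu$ whenever $\alpha>2/c$.
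\end{theorem}

The networks consist of many copies of one fixed piece, whose arcs cannot be used equally often by trails that enter from outside. We make no attempt to keep this piece small.

A \emph{pole} is a multigraph together with four further arcs, its \emph{ports} $1,2,3,4$, each of which has one end at a node of the pole and one free end. A pole is \emph{sound} if joining the four free ends to one new node gives a $4$-edge-connected graph.

Replacing a loopless node of degree $4$ in a $4$-edge-connected graph by a sound pole preserves $4$-edge-connectivity. To see this, note that once such a node is removed from a $4$-edge-connected graph, every cut of what remains has at least $(4+4-4)/2=2$ arcs. So a cut of the new graph that divides both the nodes of the pole and the other nodes has at least $2+2$ arcs. Any other cut is a cut of the original graph, or of the pole with its free ends joined.

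\begin{definition}[chain]
The pole $\mathrm{Ch}_m(Y)$ consists of copies $Y_1,\dots,Y_m$ of a pole $Y$, called its \emph{links}, placed from left to right. The ports are positioned as follows.
\begin{center}
\begin{tabular}{l|cccc}
 & upper left & lower left & upper right & lower right\\ \hline
port of each link & 1 & 3 & 4 & 2\\
port of the chain & 1 & 2 & 3 & 4
\end{tabular}
\end{center}
For $i<m$, the upper and lower right ports of $Y_i$ are identified with the upper and lower left ports of $Y_{i+1}$ respectively. The left ports of $Y_1$ and the right ports of $Y_m$ are the ports of the chain, numbered as in the second row.
\end{definition}

A chain of sound poles is sound, by repeated replacement in a cycle whose arcs are all doubled. Let $X_0$ be the sound pole with two nodes joined by three parallel arcs, with ports $1,2$ at one node and $3,4$ at the other. Define
\[
X_{i+1}=\mathrm{Ch}_8\big(\mathrm{Ch}_{32}\big(\mathrm{Ch}_{1024}(X_i)\big)\big),\qquad X=X_{1024}.
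\]
Every node of $X$ has degree $5$. A \emph{configuration} is a set $C$ of arcs of $X$, possibly including ports, such that every node of $X$ has even degree in $C$ and every arc of $C$ is connected within $C$ to a port of $X$.

\begin{lemma}\label{lem:pole}
There is no assignment of nonnegative weights to the configurations such that, for every arc of $X$ including the ports, the configurations containing that arc have total weight $1$.
\end{lemma}

\begin{proof}
Suppose that there is one. Let $Y$ be $X$ or any of the copies of poles nested within it by the construction. A configuration uses an even number of ports of $Y$. Let $x(Y)$, $y(Y)$ and $z(Y)$ be the total weights of the configurations whose set of ports of $Y$ is exactly $\{1,2\}$, $\{1,3\}$ and $\{1,4\}$ respectively. Put $\sigma(Y)=x(Y)+y(Y)+z(Y)$.

Ports $1$ and $2$ together have the same weight as ports $3$ and $4$, so the set $\{3,4\}$ also has weight $x(Y)$. Similarly, $\{2,4\}$ has weight $y(Y)$ and $\{2,3\}$ has weight $z(Y)$. The set of all four ports has weight $1-\sigma(Y)$, so $\sigma(Y)\le1$.

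A configuration that contains any arc of $Y$ contains a port of $Y$, so such configurations have total weight $1+\sigma(Y)$. Hence $\sigma$ cannot increase when we pass from a chain to one of its links. Also, each configuration uses at most four of the five arcs at a node of $Y$, so $5\le4(1+\sigma(Y))$. That is,
\begin{equation}\label{eq:quarter}
\sigma(Y)\ge1/4 .
\end{equation}

Now let $W$ be a chain with links $Y_1,\dots,Y_m$. We claim that
\begin{equation}\label{eq:chain}
\sigma(Y_i)=\sigma(W)-x(W)+y(Y_i),\qquad\sum_iy(Y_i)\le1,\qquad\sum_ix(Y_i)\ge z(W).
\end{equation}
The ports of the links form $m+1$ pairs, each with an upper and a lower arc. A configuration meets all these pairs with the same parity. The total weight of those that meet them oddly equals both $2(y(W)+z(W))$ and $2(x(Y_i)+z(Y_i))$. This gives the first relation.

A configuration counted by $y(Y_i)$ uses the pair to the left of $Y_i$ and avoids the pair to its right. To be connected to a port of $X$, it must meet every pair further to the left, and by parity it contains both arcs of each. So it is counted for only one $i$, and it contains port $1$ of $W$. This gives the second relation.

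Finally, a configuration whose set of ports of $W$ is $\{1,4\}$ or $\{2,3\}$ uses one arc of each pair, and changes between the upper and lower arcs at some link. Its set of ports of that link is $\{1,2\}$ or $\{3,4\}$. This gives the third relation.

The first two relations imply that
\begin{equation}\label{eq:drop}
\text{if $x(W)\ge2/m$, then some link has $\sigma(Y_i)\le\sigma(W)-1/m$.}
\end{equation}
Let $Y$ be a copy of $X_{i+1}$. By (\ref{eq:chain}), one of its $8$ links $Y'$ has $y(Y')\le1/8$. By (\ref{eq:quarter}), either $x(Y')\ge1/16$ or $z(Y')\ge1/16$. In the first case (\ref{eq:drop}) applies to $Y'$, with $m=32$. In the second case, by (\ref{eq:chain}), one of the $32$ links $Y''$ of $Y'$ has $x(Y'')\ge1/512$, and (\ref{eq:drop}) applies to $Y''$, with $m=1024$.

In both cases $Y$ contains a copy of $X_i$ on which $\sigma$ is at most $\sigma(Y)-1/1024$. Starting from $\sigma(X)\le1$, we reach a copy of $X_0$ with $\sigma\le0$. This contradicts (\ref{eq:quarter}).
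\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Let $M$ be the number of arcs of $X$, including its ports. By Lemma~\ref{lem:pole} and Farkas' lemma, there are real numbers $w_a$ on these arcs whose total is positive, but whose sum over every configuration is at most $0$. Scale them so that $\sum_a|w_a|=1$, and put $c=\sum_aw_a/M$.

Take a cycle with $2N$ nodes, $N\ge2$, double all its arcs, and replace every second node by a copy of $X$. Give all arcs length $1$. This network is $4$-edge-connected, each arc belongs to exactly one copy, and $\mu=NM$. The Attacker starts at time $0$, at a point with probability density $(1+w_a)/((1+c)\mu)$ on each copy of the arc $a$.

Fix a patrol on $[0,\alpha]$, and consider a copy of $X$ whose nodes and arcs contain neither of its endpoints. We claim that, summing over the arcs of this copy,
\begin{equation}\label{eq:waste}
\sum_aw_ac_a\le\sum_a(t_a-c_a).
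\end{equation}
Every term on the right is nonnegative. If some $n_a\ge2$, the right side is at least $1$, and (\ref{eq:waste}) holds. Otherwise, by Lemma~\ref{lem:trav}, the arcs with $n_a=1$ form a configuration. Therefore
\[
\sum_aw_ac_a\le\sum_{a:\,n_a=0}c_a\le\sum_{a:\,n_a=0}(t_a-c_a),
\]
and (\ref{eq:waste}) holds again.

At most two copies contain an endpoint, and for these (\ref{eq:waste}) holds with $1$ added to the right side. Summing over all copies gives $\sum_a(1+w_a)c_a\le\alpha+2$, which is the required bound on the interception probability.
\end{proof}

\section{Longer Attacks}\label{sec:long}

When $\alpha$ is close to $\mu$, parity can force the Patroller to repeat arcs. We now measure what this costs her. Let $\mathcal P$ be the convex hull of the indicator vectors of the even sets of $Q$.

\begin{definition}
For $p\in[0,1]$ and $\alpha>0$, let
\[
f(p)=p\mu+\min_{x\in\mathcal P}\sum_a\lambda(a)\,|x_a-p|,\qquad v(\alpha)=\max\{p\in[0,1]:f(p)\le\alpha\}.
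\]
\end{definition}

The function $f$ is continuous and convex, with $f(0)=0$ and $f(p)\ge p\mu$. Consequently
\begin{equation}\label{eq:slope}
f(p')-f(p)\ge(p'-p)\mu\qquad\text{for }p'\ge p .
\end{equation}
Linear functions can be optimized over $\mathcal P$ in polynomial time \citep{EJ}. So for rational data, the linear program defining $v(\alpha)$ can be solved in polynomial time by the ellipsoid method \citep{GLS}.

\subsection{Bounds for Arbitrary Networks}

\begin{proposition}\label{prop:upper}
On every network, $f(V)\le\alpha+D$.
\end{proposition}

\begin{proof}
Draw a patrol from an optimal strategy, follow it during $[0,\alpha]$, and return to its starting point by a shortest path. This closed path takes time at most $\alpha+D$ and satisfies $\Ex[c_a]\ge V$ for every arc.

Let $\chi_a\in\{0,1\}$ be the parity of $n_a$, where we regard the closed path as starting at a node if it visits one. By Lemma~\ref{lem:trav}, $\chi$ is the indicator vector of an even set, and
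\[
t_a\ge\lambda(a)\max\{\chi_a,\,2c_a-\chi_a\}.
\]
Both statements are also true of a closed path that stays inside one arc. With $x=\Ex[\chi]\in\mathcal P$, we obtain
\[
\alpha+D\ge\sum_a\lambda(a)\max\{x_a,\,2V-x_a\}=\sum_a\lambda(a)\big(V+|x_a-V|\big)\ge f(V).\qedhere
\]
\end{proof}

For a lower bound we need closed walks that are all short, and not just short on average. The rounding step in the next proof adapts the patching argument that \cite{BBGS} used for budgeted matchings.

\begin{proposition}\label{prop:lower}
Let $A$ be a spanning tree of a network $Q$, let $p\in[0,1]$, and put
\[
L=f(p)+2(1-p)\lambda(A)+D+2\ell .
\]
Then $V\ge p\min\{1,\alpha/L\}$.
\end{proposition}

\begin{proof}
A closed walk of length at most $L$, repeated from a uniformly random phase, intercepts an attack at any of its points with probability at least $\min\{1,\alpha/L\}$. So it is enough to find a distribution on these finitely many walks that uses each arc with probability at least $p$. By the minimax theorem, it is enough to show the following: given weights $w_a\ge0$ with sum $1$, some such walk uses a set of arcs of weight at least $p$.

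Call a vector $m$ of arc multiplicities in $\{0,1,2\}$ \emph{feasible} if $\{a:m_a=1\}$ is even and $m_a\ge1$ on $A$. Its \emph{cost} is $\sum_a\lambda(a)m_a$ and its \emph{gain} is $\sum_{a:\,m_a>0}w_a$.

Let $x$ attain the minimum in $f(p)$. Choose a random even set that contains each arc $a$ with probability $x_a$, and give its arcs multiplicity $1$. Give the remaining arcs of $A$ multiplicity $2$. Give each other remaining arc $a$ multiplicity $2$ with probability $\max\{p-x_a,0\}/(1-x_a)$, and $0$ otherwise. This random vector is feasible, and its expected gain is at least $p$. The expected multiplicity of $a$ is $p+|x_a-p|$ outside $A$, and exceeds this expression by at most $2(1-p)$ on $A$. So the expected cost is at most $L_0=f(p)+2(1-p)\lambda(A)$.

The convex hull of the pairs (cost, gain) of feasible vectors is a polygon. Moving up from the expected pair to its boundary, we find two feasible vectors $m,m'$ some mixture of which has cost at most $L_0$ and gain at least $p$.

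Divide the arcs on which $m$ and $m'$ differ into \emph{blocks}. The arcs where the difference is odd form an even set, which we split into circuits, and each circuit is a block. Each arc where the difference is $\pm2$ is a block by itself. Switching any collection of blocks from $m$ to $m'$ preserves feasibility.

Allow each block to be switched by a fraction in $[0,1]$, with cost and gain interpolated linearly. Maximize the gain subject to the cost being at most $L_0$. The maximum is at least $p$. It is attained at a vertex of a cube cut by one half-space, so at most one block is fractional, and switching that block has a nonzero effect on the cost.

Suppose that the fractional block is a circuit $Z$, switched by the fraction $\theta$. Let $\kappa_a$ and $g_a$ be the changes in cost and gain caused by switching $a\in Z$, and let $\kappa\neq0$ and $g$ be their sums over $Z$. The numbers $g_a-(g/\kappa)\kappa_a$ sum to zero, so there is a starting arc from which all their partial sums around $Z$ are nonnegative. Undo the switch of $Z$. Then switch its arcs continuously, one after another from this starting arc, until the cost has changed by $\theta\kappa$. At that moment the gain has changed by at least $(g/\kappa)\theta\kappa=\theta g$.

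In all cases we now have cost at most $L_0$, gain at least $p$, and at most one partly switched arc. Give that arc multiplicity $2$. This adds at most $2\ell$ to the cost and does not reduce the gain. The resulting multigraph contains $A$. Its multiplicities differ in parity from $m$ on some circuits and at most one path, so it has at most two nodes of odd degree. It therefore has an Eulerian trail, which we close by a shortest path. The closed walk obtained has length at most $L_0+2\ell+D=L$.
\end{proof}

\subsection{Highly Connected Networks and Complete Networks}

\begin{theorem}\label{thm:all}
If $Q$ has $r\ge3$ arc-disjoint spanning trees, then for every $\alpha>0$,
\[
v(\alpha)-\frac2{r^2}-\frac{D+2\ell}\mu\;\le\;V\;\le\;v(\alpha)+\frac D\mu .
\]
\end{theorem}

\begin{proof}
Write $v=v(\alpha)$. If $V>v$, then $v<1$ and so $f(v)=\alpha$. By (\ref{eq:slope}) and Proposition~\ref{prop:upper}, $(V-v)\mu\le f(V)-f(v)\le D$. This is the upper bound.

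The average of the indicator vectors of the trails in Proposition~\ref{prop:cover} is the constant vector $1-1/r$. Since $0\in\mathcal P$ as well, $f(q)=q\mu$ for all $q\le1-1/r$. Put $p=\max\{v,1-1/r\}$. Then $pf(v)=vf(p)$ and $f(v)\le\min\{\alpha,f(p)\}$.

Some spanning tree has length at most $\mu/r$, so in Proposition~\ref{prop:lower} we have $L\le f(p)+\beta$, where $\beta=2\mu/r^2+D+2\ell$. Therefore
\[
V\ge\frac{p\,f(v)}{f(p)+\beta}=\frac{v\,f(p)}{f(p)+\beta}\ge v-\frac{v\beta}{f(p)}\ge v-\frac\beta\mu ,
\]
where the last step uses $f(p)\ge v\mu$.
\end{proof}

\begin{corollary}\label{cor:complete}
On a complete network $K_{2n}$ with $n\ge3$ and arbitrary arc lengths, $|V-v(\alpha)|\le8\ell/\mu$ for every $\alpha>0$. If the arcs have unit length, then
\[
v(\alpha)=\min\Big\{\frac\alpha\mu,\ \frac{\alpha+\mu-n}{2\mu},\ 1\Big\}.
\]
\end{corollary}

\begin{proof}
The arcs of $K_{2n}$ can be partitioned into $n$ Hamiltonian paths, so Theorem~\ref{thm:all} applies with $r=n$. We have $D\le2\ell$, and $\mu\le2n^2\ell$ gives $2/n^2\le4\ell/\mu$. This proves the first statement.

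Now let the arcs have unit length. All $2n$ nodes have odd degree, so every even set omits at least $n$ arcs. Thus $\sum_a|x_a-p|\ge p\mu-(\mu-n)$ for all $x\in\mathcal P$. On the other hand, averaging the complements of all perfect matchings shows that $\mathcal P$ contains the constant vector $(\mu-n)/\mu$, and hence every smaller nonnegative constant vector. So $f(p)=\max\{p\mu,\,2p\mu-\mu+n\}$, which gives the formula.
\end{proof}

For unit length arcs, \cite{BL} proved that $V=\alpha/\mu$ on $K_{2n}$ for $\alpha\le\mu-n$. On this particular network, their range is slightly longer than that of Theorem~\ref{thm:main}. Corollary~\ref{cor:complete} describes the remaining range, from $\mu-n$ to the minimum tour time $\mu+n$. There the value rises by $n/\mu$ in total, and it stays within $8/\mu$ of a straight line with half the earlier slope.

\section{Conclusion}\label{sec:concl}

Three arc-disjoint spanning trees allow a network whose arcs are short compared with $\mu$ to be patrolled as well as an Eulerian network, for attacks lasting up to almost $2\mu/3$. Two trees do not guarantee this, even for attacks of a large constant duration on unit length arcs. The least edge connectivity that guarantees $V=\alpha/\mu$ over a range proportional to $\mu$, on all large networks with unit length arcs, is therefore five or six. We do not know which.

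Two other questions remain. For even $r\ge4$, the best factor in Theorem~\ref{thm:main} lies between $1-1/r$ and $1-1/(r+1)$. Also, the term $2/r^2$ in Theorem~\ref{thm:all} pays only for keeping the patrol connected, and it may be possible to remove it.

\end{document}
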